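# Near-Optimal Non-Preemptive Speed Scaling with a Constant Number of Extra Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive speed scaling on $m$ identical processors, where $m$ is part of the input. Each job must run without interruption between its release time and its deadline. A processor at speed $s$ draws power $s^\alpha$ for a constant $\alpha>1$, and the total energy is to be minimized. The published polynomial-time algorithms have ratios that grow with the number of jobs or with the spread of the job volumes.

We give a randomized algorithm that, for arbitrary time windows and volumes, spends at most $1+\epsilon$ times the optimal $m$-processor energy while using $m+O(\epsilon^{-1}\log\epsilon^{-1})$ processors. The bound on the number of extra processors depends only on $\epsilon$ and $\alpha$. The expected running time is polynomial in both the input size and $1/\epsilon$. If the job volumes are within a constant factor of each other and $m$ is large, we obtain the ratio $1+O(\sqrt{\log m/m})$ with no extra processor.

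## 1 Introduction

In the speed scaling model of Yao, Demers, and Shenker [14], a job $j$ has a *volume* $v_j$ and a *time window* $W_j=[r_j,d_j)$. A processor may run at any speed $s$, at power $s^\alpha$. The task is to finish every job within its window using as little energy as possible. If jobs may be interrupted and migrated, an optimal schedule can be computed efficiently on any number of processors [1, 14].

Without preemption the problem is strongly NP-hard, even on one processor [2]. Huang and Ott [9] gave a quasipolynomial-time approximation scheme (QPTAS) for one processor and laminar windows, and asked about general windows. Im and Shadloo [12] later announced a QPTAS for general windows and several processors. In polynomial time, the published guarantees for several processors are far weaker [3, 5, 8].

The obstacle is that the optimum is very sensitive to the number of available processors. A long job takes one processor away from all jobs whose windows it covers, and this can raise their energy by an unbounded factor. These jobs may in turn cover still shorter windows. The number of scales on which this happens grows with the instance, so it is not evident that a fixed reserve of processors can absorb the mistakes of an algorithm. We show that it can.

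### 1.1 Our Results and Techniques

Let $\mathrm{OPT}_m$ be the minimum energy on $m$ identical processors. Hidden constants depend only on $\alpha$.

**General Instances:** In expected time polynomial in the input size and $1/\epsilon$, we compute a schedule of energy at most $(1+\epsilon)\mathrm{OPT}_m$ on
$$m+O\Big(\min\Big\{\tfrac1\epsilon\log\tfrac1\epsilon,\ \sqrt{m\log\tfrac1\epsilon}+\log\tfrac1\epsilon\Big\}\Big)$$
processors (Theorem 1). As $m$ grows, both the energy and the number of processors can thus be brought within a factor $1+o(1)$ of the benchmark, however many jobs there are. Some augmentation is necessary for this running time. On exactly $m$ processors, an inverse-polynomial $\epsilon$ would decide 3-Partition, by taking the numbers as volumes of jobs with a common window.

**Bounded Volume Ratio:** Let $\rho=v_{\max}/v_{\min}$. For $m$ above a constant, we obtain the ratio $1+O(\rho^\alpha\sqrt{\log m/m})$ on exactly $m$ processors (Theorem 2).

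We round a time-indexed linear program at random. At a typical point of time, the rounded load exceeds the fractional load by at most a constant. Overloads still occur somewhere, and since no job may be dropped, they must be repaired.

To prepare for this, we compute lower bounds on the energy of subinstances that are *convex in the number of processors*, and build them into the linear program. The main technical step is a recursive repair procedure. It reschedules the jobs inside an overloaded interval, together with the outside jobs that were rounded into it. Its cost is within a constant factor of the fractional cost, and it needs no further processors, however deep the recursion goes.

### 1.2 Related Work

For one processor, Antoniadis and Huang [2] gave the first constant-factor approximation. The constant was improved in [4, 8], and to $(1+\epsilon)^\alpha\tilde B_\alpha$ in [5], where $\tilde B_\alpha$ is the generalized Bell number.

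For $m$ processors and $n$ jobs, Bampis et al. [3] obtained the ratio $m^\alpha n^{(\alpha-1)/m}$. Cohen-Addad et al. [8] gave a ratio depending only on $\alpha$ and $\rho$, which Bampis, Letsios, and Lucarelli [5] improved to $\tilde B_\alpha((1+\epsilon)(1+\rho))^\alpha$. The scheme of [12] is incomparable with Theorem 1: it uses no extra processors, but takes quasipolynomial time.

Several of our ingredients have precedents. Chuzhoy et al. [7] strengthened a time-indexed program by recursively computed lower bounds for subintervals, in the context of machine minimization; see also Yaw [15]. Their bounds are numbers of machines, and their rounding loses a non-constant factor in the number of machines. Our bounds are convex trade-off curves between processors and energy.

Randomized rounding [13] with Poisson-type moment estimates was applied to speed scaling in [4]. Lemma 1 below is in the spirit of the discretization and the omitted jobs of [9], and Lemma 3 is a variant of the reordering arguments in [2, 4].

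Resource augmentation for non-preemptive scheduling at fixed speeds was studied in [6, 11]. For throughput maximization, where jobs may be discarded, Im, Li, and Moseley [10] obtained a ratio that tends to one as $m$ grows.

### 1.3 Organization of the Paper

Section 2 introduces notation and basic tools. Section 3 constructs the lower bounds, and Section 4 describes the repair procedure. Sections 5 and 6 derive the two theorems. The lemmas are proved in the appendix.

## 2 Preliminaries and Notations

Let $\mathcal J$ be the set of $n$ jobs, with rational data and positive volumes, and put $\beta=\alpha-1$. We assume $m\le n$, since otherwise every job can use its whole window.

By convexity, each job runs at uniform speed. Executing $j$ in an interval $I\subseteq W_j$ therefore costs
$$c_j(I)=v_j^\alpha/|I|^\beta .$$
A *schedule on $k$ processors* assigns such an interval to each job so that no time lies in more than $k$ intervals. Greedy coloring then gives an assignment to processors.

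We treat costs as rational numbers. An implementation rounds them up by a factor of at most $1+\epsilon$, which affects only constants (in particular, $8^\beta$ below becomes $2\cdot8^\beta$).

**Lemma 1.** *Let $0<\epsilon\le1/2$. Any schedule $(I_j)$ for a subset of $\mathcal J$ can be turned into one on the same processors in which each job $j$ has an interval of length at least $\max\{(1-\epsilon)|I_j|,\ \epsilon|W_j|/(3n^2)\}$.*

**Definition 1 (Cells).** A *cell* is an interval $[a2^i,(a+1)2^i)$ with $a,i\in\mathbb Z$. A cell $w$ is *admissible* for $j$ if $w\subseteq W_j$ and $|w|\ge|W_j|/(24n^2)$. We write $\mathcal J[w]$ for the set of jobs $j$ such that $[r_j,d_j]$ lies in the interior of $w$.

Any two cells are nested or disjoint, and each job has $O(n^2)$ admissible cells. Let $\mathcal F$ consist of the $O(n^2)$ sets of the form $\{j:t_1<r_j,\ d_j<t_2\}$. If $j\in S\in\mathcal F$ and $w\subseteq W_j$, then $\mathcal J[w]$ belongs to $\mathcal F$ and is contained in $S\setminus\{j\}$.

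For a vector $b$ indexed by jobs, we write $b(S)=\sum_{j\in S}b_j$ and $b(w)=b(\mathcal J[w])$.

**Definition 2 (Requests).** A *request* $q$ has a job $j_q$, a cell $w_q\subseteq W_{j_q}$, and a weight $z_q\in(0,1]$. Its *state*, active or inactive, is random. We say that $q$ *contains* the times in $w_q$. To *serve* $q$ is to reserve some interval $I\subseteq W_{j_q}$, at cost $c_{j_q}(I)$. We put $c(q)=c_{j_q}(w_q)$, and for a finite family $R$ of requests,
$$c(R)=\sum_{q\in R}z_q\,c(q),\qquad Z_R(w)=\sum_{q\in R:\ w_q\supseteq w}z_q .$$

**Definition 3 (Sparse Family).** A family is *$\sigma$-sparse* if the following holds for each of its requests $q$ and each $t\in w_q$. Conditioned on the states of all its other requests containing $t$, the request $q$ is active with probability at most $\sigma z_q$.

For a power of two $h$, the *$h$-refinement* of a family splits each request into $h$ requests with the same job and weight, one for each of the $h$ equal subcells. If the old request was active, exactly one of the new ones is active, chosen uniformly and independently. Otherwise none is active.

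**Lemma 2.** *Let $R$ be $\sigma$-sparse.*

1. *Subfamilies of $R$ are $\sigma$-sparse. After conditioning on the states of some requests whose cells contain a cell $w$, the remaining requests with cells in $w$ form a $\sigma$-sparse family.*
2. *Among requests of total weight $D$ that contain a time $t$, at least $i$ are active with probability at most $(\sigma D)^i/i!$. This remains true given the states of any other requests containing $t$.*
3. *The $h$-refinement $R'$ is $(\sigma/h)$-sparse, with $Z_{R'}\le Z_R$ and $c(R')=h^\alpha c(R)$.*

The next lemma handles a small amount of load from jobs whose windows reach an end of a cell.

**Lemma 3.** *Let $A$ be a family of requests with cells in $w$ and jobs outside $\mathcal J[w]$. Suppose that the requests containing any one time have total weight at most 6. Suppose also that $A$ is 1-sparse after deleting at most one request whose state is fixed. Then the active requests can be served on one processor within $w$, at expected cost $O\big(\sum_{q\in A}\Pr[q\text{ active}]\,c(q)\big)$.*

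## 3 Convex Lower Bounds

For each $S\in\mathcal F$ we define a function $G(S,\cdot)$ on $(-\infty,m]$, whose argument is a possibly fractional number of processors. We abbreviate $G(w,\kappa)=G(\mathcal J[w],\kappa)$ and use the convention $0\cdot\infty=0$.

The definition is by induction on $|S|$. Let $G(\emptyset,\kappa)$ be $0$ for $\kappa\ge0$ and $\infty$ for $\kappa<0$.

For $S\neq\emptyset$ and $k\in\{1,\dots,m\}$, the program $\mathrm{LP}(S,k)$ has variables $x_{jw},y_{jw}\ge0$ for each $j\in S$ and each cell $w$ admissible for $j$. Both express that $j$ runs in $w$. The $y$-variables are intended for the six longest intervals over any point of time. Put
$$b_j=\sum_w c_j(w)(x_{jw}+y_{jw}),\qquad X(w)=\sum_{j}\sum_{w'\supseteq w}x_{jw'},\qquad Y(w)=\sum_{j}\sum_{w'\supseteq w}y_{jw'} .$$
The program minimizes $b(S)$ subject to
$$\begin{aligned}
\textstyle\sum_w(x_{jw}+y_{jw})&=1 &&\text{for } j\in S, &&(1)\\
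G(T,k)&\le b(T) &&\text{for } T\in\mathcal F,\ T\subsetneq S, &&(2)\\
G\big(w,k-X(w)-Y(w)\big)&\le b(w), && &&(3)\\
X(w)\,\big(G(w,k-6)-G(w,k)\big)&\le 6\,b(w), && &&(4)\\
Y(w)&\le 6, && &&(5)\\
\textstyle\sum_{j,w}y_{jw}\,G(w,k-1)&\le 6\,b(S). && &&(6)
\end{aligned}$$
In (3)–(5), $w$ ranges over the cells contained in an admissible cell of a job of $S$. Hence the program refers to $G$ only on proper subsets of $S$.

**Definition 4 (Lower Bound $G$).** Let $V(S,k)$ be the value of $\mathrm{LP}(S,k)$, rounded down to an integer power of two. On $[1,m]$, let $G(S,\cdot)$ be the largest convex function with $G(S,k)\le V(S,k)$ for all integers $k$. For $\kappa<1$, let $G(S,\kappa)=\infty$.

**Lemma 4.** *The functions $G$ are well defined and computable in polynomial time. For every $S\in\mathcal F$:*

1. *$G(S,\cdot)$ is convex and non-increasing.*
2. *If $S$ has a schedule of energy $E$ on $k\le m$ processors, then $G(S,k)\le8^\beta E$.*
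3. *If $T_1,\dots,T_p\in\mathcal F$ are disjoint subsets of $S$, then $\sum_iG(T_i,\kappa)\le2G(S,\kappa)$.*

The convex envelope may lie far below $V(S,k)$. Nevertheless, it is attained up to a factor of two by a fractional solution with the properties that we need.

**Lemma 5.** *For $\emptyset\ne S\in\mathcal F$ and $k\in\{1,\dots,m\}$, one can compute in polynomial time a pair $(x,y)\ge0$ that satisfies (1), (5), and*
$$b(S)\le2G(S,k),\qquad \sum_{j,w}y_{jw}\,G(w,k-1)\le24\,G(S,k),\tag{7}$$
$$\min\{1,X(w)\}\cdot G\big(w,k-3-X(w)/2\big)\le7\,b(w)\quad\text{for all cells } w \text{ with } X(w)>0.\tag{8}$$

## 4 Repairing an Overloaded Cell

The repair procedure examines requests from long to short. It accepts the active ones until the load becomes too high, and then starts afresh inside the current cell. The following invariant bounds the cost of such a restart.

**Definition 5 (Safe Family).** Let $b\ge0$ be a vector indexed by jobs. A family $R$ is *$(k,b)$-safe* if every cell $w$ with $Z_R(w)>0$ satisfies
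$$\min\{1,Z_R(w)\}\cdot G\big(w,k-3-Z_R(w)\big)\le b(w).$$

The left side is non-decreasing in $Z_R(w)$. Hence a family remains safe when $Z_R$ decreases, for instance under refinement.

Now let $Q$ be a family in which every request is labelled *ordinary* or *top*, and let $Q_0$ be its ordinary part. Sort $Q$ by non-increasing cell length, breaking ties without regard to the states. Write $p\prec q$ if $p$ comes before $q$ and $w_p\supseteq w_q$. The requests containing a given time form a chain under $\prec$. For $q\in Q$, let

- $D(q)$ be the total weight of the ordinary requests $p\prec q$, and
- $N(q)$ be the number of active ordinary requests $p\prec q$.

**Definition 6 (Stops).** Suppose that some requests are declared *critical*. A *stop* is a critical request $s$ such that no $p\prec s$ is critical. A request $q$ is *free* if no $p\preceq q$ is critical. For a stop $s$, consider the requests $q\succeq s$ whose jobs are outside $\mathcal J[w_s]$. The ordinary ones with $D(q)\ge D(s)+3$ form the *far family* $R_s$. The others form the *near family* $A_s$.

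We use three immediate facts.

- **(S1)** The cells of different stops are disjoint. Each request $q$ is either free or satisfies $q\succeq s$ for exactly one stop $s$. All requests of jobs in $\mathcal J[w_s]$ satisfy $q\succ s$.
- **(S2)** The ordinary requests of $A_s$ containing a given time have total weight less than 4, because all weights are at most 1.
- **(S3)** If $Z_{R_s}(w)>0$, then $Z_{Q_0}(w)\ge D(s)+3+Z_{R_s}(w)$. Indeed, the first far request whose cell contains $w$ has ordinary predecessors of total weight at least $D(s)+3$.

Fix the constants $\eta=2^{-\lceil\alpha\rceil-7}$ and $h=8/\eta$. The procedure is shown in Figure 1.

> **Repair**$(u,k,R)$:
>
> 1. Halve the weights in $R$ and take the 2-refinement. These requests are ordinary.
> 2. If $\mathcal J[u]\ne\emptyset$, take $(x,y)$ from Lemma 5 for $(\mathcal J[u],k)$. For each $x_{jw}>0$ create an ordinary request of weight $x_{jw}/4$, and for each $y_{jw}>0$ a top request of weight $y_{jw}/4$, with job $j$ and cell $w$. Each job independently activates exactly one of its requests, with probabilities $x_{jw}$ and $y_{jw}$. Take the $h$-refinement of these requests.
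> 3. Let $Q$ be the union of the families from Steps 1 and 2. A request $q$ is critical if it is an active top request or if $N(q)>1+D(q)$.
> 4. Serve each active free request in its own cell.
> 5. For each stop $s$, serve the active requests of $A_s$ on one processor within $w_s$ by Lemma 3. Then call Repair$(w_s,k_s,R_s)$ with $k_s=k-N(s)-1$.

**Fig. 1.** The repair procedure.

**Lemma 6.** *Let $u$ be a cell and $k\in\{0,\dots,m\}$ with $G(u,k)<\infty$. Let $R$ be an $\eta$-sparse, $(k,b)$-safe family with cells in $u$ and jobs outside $\mathcal J[u]$. Then* Repair$(u,k,R)$ *schedules all jobs of $\mathcal J[u]$ and serves all active requests of $R$, on $k$ processors within $u$. Its expected cost is*
$$O\big(c(R)+b(u)+G(u,k)\big),$$
*and its expected running time is polynomial in the sizes of the instance and of $R$.*

In the special case $R=\emptyset$ and $b=0$, this is a constant-factor approximation for $\mathcal J[u]$ on $k$ processors. We need the general case because an overloaded cell may also contain a large load from outside jobs.

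## 5 General Instances

Let $\epsilon\le1/4$ be a power of two. A *slot* of job $j$ is an interval in $W_j$ together with a partition into an even number of equally long cells, called its *pieces*. We require that there are at most $8/\epsilon$ pieces, each of length at least $\epsilon^2|W_j|/(24n^2)$. Each job has $O(n^2/\epsilon^3)$ slots.

For $k\in[1,m]$, the *master program* has a variable $x_{jI}\ge0$ for each job $j$ and each of its slots $I$. Put $b_j=\sum_Ic_j(I)x_{jI}$. Let $Z(w)$ be the sum of $x_{jI}$ over all pairs $(j,I)$ such that a piece of $I$ contains $w$. The program minimizes $b(\mathcal J)$ subject to $\sum_Ix_{jI}=1$ for all $j$, and
$$G\big(w,k-Z(w)\big)\le8^\beta\,b(w)\quad\text{for every cell } w \text{ contained in a piece.}\tag{9}$$
Note that (9) implies $Z(w)\le k$. Let $\Lambda(k)$ be the optimal value.

**Lemma 7.** *The master program can be solved in time polynomial in the input size and $1/\epsilon$. The function $\Lambda$ is convex, and $\Lambda(k)\le(1-\epsilon)^{-2\beta}\,\mathrm{OPT}_k$ for integers $k$.*

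**Rounding.** Let $k$ be an integer, and let $L$ be the smallest positive integer with
$$\delta:=\min\Big\{2\epsilon^{-2}(1+\epsilon)^{-L},\ \ m\,e^{-L^2/(2m+L)}\Big\}\le\epsilon^{2\alpha+1}.\tag{10}$$
We round an optimal solution $x$ as follows.

1. For every $x_{jI}>0$ and every piece of $I$, create an ordinary request with job $j$ and weight $x_{jI}$, whose cell is that piece.
2. Each job independently chooses a slot according to $x$. It activates the requests of all pieces of this slot with probability $1-2\epsilon$. It activates only the left half, or only the right half, with probability $\epsilon$ each.
3. A request $q$ is critical if $N(q)>D(q)+L$.
4. For each stop $s$, replace $A_s$ and $R_s$ by their $1/(\epsilon\eta)$-refinements. Serve the active requests of $A_s$ by Lemma 3, and call Repair$(w_s,k_s,R_s)$ with $k_s=k-\lfloor D(s)\rfloor$.
5. A job whose active requests are all free runs in the union of their cells. Every other job runs in one of the intervals reserved for it in Step 4.

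The occasional halving in Step 2 costs an $O(\epsilon)$ fraction of the energy. In return, it lowers the expected load at every time by the factor $1-\epsilon$. This makes the probability of a stop small regardless of $n$ and $m$.

**Lemma 8.** *The rounding produces a schedule for $\mathcal J$ on $k+L+2$ processors, with expected energy at most $(1+O(\epsilon))\Lambda(k)$. Its expected running time is polynomial in the input size and $1/\epsilon$.*

Lemmas 7 and 8 yield our main result.

**Theorem 1.** *Fix $\alpha>1$. There is a randomized algorithm that, given an instance with $m$ identical processors and $\epsilon\in(0,1/2]$, returns a non-preemptive schedule of energy at most $(1+\epsilon)\mathrm{OPT}_m$ on*
$$m+O\Big(\min\Big\{\tfrac1\epsilon\log\tfrac1\epsilon,\ \sqrt{m\log\tfrac1\epsilon}+\log\tfrac1\epsilon\Big\}\Big)$$
*processors. Its expected running time is polynomial in the input size and $1/\epsilon$.*

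*Proof.* Take $k=m$. By Lemma 8, the expected energy is at most $(1+C\epsilon)\Lambda(m)$ for a constant $C$. Repeat the rounding until the energy is at most $(1+\epsilon)(1+C\epsilon)\Lambda(m)$. By Markov's inequality, this takes $O(1/\epsilon)$ trials in expectation. Lemma 7 gives the energy bound after rescaling $\epsilon$ by a constant.

The first term in (10) shows that $L=O(\epsilon^{-1}\log\epsilon^{-1})$. If $m\le\epsilon^{-3}$, the second term shows that $L=O(\sqrt{m\log\epsilon^{-1}}+\log\epsilon^{-1})$. If $m>\epsilon^{-3}$, the first bound implies the second. ∎

## 6 Bounded Volume Ratio

Since $\Lambda$ is convex, we can set aside the extra processors cheaply whenever halving their number has a bounded effect on the optimum. We use the following theorem of Bampis et al. [3]: on one processor, the optimal non-preemptive energy is at most $(1+\rho)^\alpha$ times the optimal preemptive energy, where $\rho=v_{\max}/v_{\min}$.

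**Theorem 2.** *Fix $\alpha>1$. There is a constant $m_0$ such that, for $m\ge m_0$, one can compute in expected polynomial time a non-preemptive schedule on $m$ identical processors with energy at most $\big(1+O(\rho^\alpha\sqrt{\log m/m})\big)\mathrm{OPT}_m$.*

*Proof.* Pair up the processors of an optimal schedule. One preemptive processor can simulate a pair by running at the sum of their speeds, which increases the energy by a factor of at most $2^\beta$. The cited theorem gives
$$\mathrm{OPT}_{\lceil m/2\rceil}\le2^\beta(1+\rho)^\alpha\,\mathrm{OPT}_m .$$

Choose $\epsilon=\Theta(\sqrt{\log m/m})$, so that $L=O(\sqrt{m\log m})$. For large $m$, the integer $k=m-L-2$ is at least $\lceil m/2\rceil$. By Lemma 7,
$$\Lambda(k)\le\Lambda(m)+\frac{L+2}{\lfloor m/2\rfloor}\,\Lambda(\lceil m/2\rceil)\le\Big(1+O\big(\rho^\alpha\sqrt{\log m/m}\big)\Big)\mathrm{OPT}_m .$$
Apply Lemma 8 with this $k$, repeating the rounding as in Theorem 1. ∎

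## 7 Conclusion

A reserve of processors whose size depends only on the accuracy and on $\alpha$ suffices to approach the optimal non-preemptive energy in fully polynomial time. Our results do not give a polynomial-time approximation scheme on exactly $m$ processors when $m$ is part of the input. We also do not know how small the reserve can be. In particular, it would be interesting to decide whether $\mathrm{polylog}(1/\epsilon)$ extra processors suffice for all $m$.

## References

1. Albers, S., Antoniadis, A., Greiner, G.: On multi-processor speed scaling with migration. In: SPAA (2011)
2. Antoniadis, A., Huang, C.C.: Non-preemptive speed scaling. In: SWAT (2012)
3. Bampis, E., Kononov, A., Letsios, D., Lucarelli, G., Nemparis, I.: From preemptive to non-preemptive speed-scaling scheduling. Discrete Appl. Math. 181, 11–20 (2015)
4. Bampis, E., Kononov, A., Letsios, D., Lucarelli, G., Sviridenko, M.: Energy efficient scheduling and routing via randomized rounding. In: FSTTCS (2013)
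5. Bampis, E., Letsios, D., Lucarelli, G.: Speed-scaling with no preemptions, arXiv:1407.7654
6. Bansal, N., Chan, H.L., Khandekar, R., Pruhs, K., Schieber, B., Stein, C.: Non-preemptive min-sum scheduling with resource augmentation. In: FOCS (2007)
7. Chuzhoy, J., Guha, S., Khanna, S., Naor, J.: Machine minimization for scheduling jobs with interval constraints. In: FOCS (2004)
8. Cohen-Addad, V., Li, Z., Mathieu, C., Milis, I.: Energy-efficient algorithms for non-preemptive speed-scaling, arXiv:1402.4111
9. Huang, C.C., Ott, S.: New results for non-preemptive speed scaling. In: MFCS. LNCS, vol. 8635, pp. 360–371 (2014)
10. Im, S., Li, S., Moseley, B.: Breaking 1−1/e barrier for non-preemptive throughput maximization. In: IPCO (2017)
11. Im, S., Li, S., Moseley, B., Torng, E.: A dynamic programming framework for non-preemptive scheduling problems on multiple machines. In: SODA (2015)
12. Im, S., Shadloo, M.: Brief announcement: A QPTAS for non-preemptive speed-scaling. In: SPAA (2016)
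13. Raghavan, P., Thompson, C.D.: Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7, 365–374 (1987)
14. Yao, F.F., Demers, A.J., Shenker, S.: A scheduling model for reduced CPU energy. In: FOCS (1995)
15. Yaw, S.: A cube-root approximation bound for nonpreemptive machine minimization, arXiv:2612.14259

## A Proof of Lemma 1

Treat each processor separately. Its execution intervals and idle periods divide the time horizon into at most $3n$ segments. For each of its jobs $j$, choose a segment $P$ with $|P\cap W_j|\ge|W_j|/(3n)$.

The segment $P$ either equals $I_j$ or is disjoint from $I_j\subseteq W_j$. In both cases, $P\cap W_j$ is a prefix or a suffix of $P$. Give $j$ a *spare interval* of length $(\epsilon/n)|P\cap W_j|$ at the corresponding end of $P$.

At each end of a segment, place the spare intervals consecutively, starting from that end, in non-decreasing order of length. The spare interval of $j$ then lies within distance $\epsilon|P\cap W_j|$ of the end, and hence in $W_j$. All spare intervals together occupy at most $\epsilon|P|$ of $P$, and the rest of $P$ is an interval. Finally, let each job use the longer of its spare interval and the rest of $I_j$. ∎

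## B Proof of Lemma 2

By averaging, the bound in Definition 3 also holds when we condition on only some of the other requests containing $t$. A request whose cell contains $w$ contains every $t\in w$. These two observations prove part 1.

By the chain rule, $i$ given requests containing $t$ are all active with probability at most the product of their values $\sigma z_q$. This also holds given the states of other requests containing $t$. Summing over all sets of $i$ requests proves part 2.

For part 3, fix $t$. Each old request containing $t$ gives exactly one new request containing $t$. The new one is active if and only if the old one is active and an independent event of probability $1/h$ occurs. Conditioned on the states and random choices of the other old requests containing $t$, this has probability at most $\sigma z_q/h$. Averaging gives the sparsity.

If a new request counts in $Z_{R'}(w)$, then its old request counts in $Z_R(w)$, and no other part of that old request counts in $Z_{R'}(w)$. Finally, each of the $h$ new requests costs $h^\beta$ times as much as the old one. ∎

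## C Proof of Lemma 3

Let $w=[t_1,t_2)$, and let $\ell(t)$ be the number of active requests containing $t$. For an active request $q$, put $\tau_q=\int_{w_q}dt/\ell(t)$. The active requests with cells inside any interval have total $\tau$-value at most the length of that interval.

Since $j_q\notin\mathcal J[w]$, we have $r_{j_q}\le t_1$ or $d_{j_q}\ge t_2$. Sort the active requests of the first kind by the right ends of their cells. Serve them consecutively from $t_1$, giving $q$ an interval of length $\tau_q/2$. If $w_q$ ends at $e$, then the interval of $q$ ends by $(t_1+e)/2$. It therefore lies in $W_{j_q}$ and in the left half of $w$. Serve the remaining active requests symmetrically in the right half.

By Jensen's inequality, the cost of $q$ is
$$2^\beta c(q)\Big(\frac1{|w_q|}\int_{w_q}\frac{dt}{\ell(t)}\Big)^{-\beta}\le2^\beta c(q)\cdot\frac1{|w_q|}\int_{w_q}\ell(t)^\beta\,dt .$$
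For $t\in w_q$, Lemma 2(2) gives $\Pr[\ell(t)\ge2+i\mid q\text{ active}]\le6^i/i!$. Thus $\mathbb E[\ell(t)^\beta\mid q\text{ active}]=O(1)$, and the lemma follows. ∎

## D Proof of Lemma 4

We prove part 1 and the following statement together, by induction on $|S|$.

> $(\ast)$ If $S$ has a schedule of energy $E$ on $k\le m$ processors in which every job runs in an admissible cell, then $G(S,k)\le E$.

Both are clear for $S=\emptyset$, so let $S\ne\emptyset$.

**Proof of $(\ast)$.** Sort the cells of the schedule by non-increasing length. If $j$ runs in $w$, set $y_{jw}=1$ when fewer than six earlier cells contain $w$, and set $x_{jw}=1$ otherwise. Then $b(S)=E$. Constraints (1) and (5) hold by construction, and (2) holds by induction.

Consider a cell $w$ as in (3), and put $a=X(w)+Y(w)$. The $a$ jobs that run throughout $w$ are outside $\mathcal J[w]$, so the jobs of $\mathcal J[w]$ use at most $k-a$ processors. By induction, $G(w,k-a)\le b(w)$, which is (3).

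If $X(w)>0$, then $a=X(w)+6$. By convexity,
$$G(w,k-6)-G(w,k)\le\frac6a\big(G(w,k-a)-G(w,k)\big)\le\frac{6\,b(w)}{a},$$
which gives (4).

If $y_{jw}=1$, then $a\ge1$, so $G(w,k-1)\le b(w)$. Each job lies in $\mathcal J[w]$ for at most six such pairs $(j,w)$, which gives (6). Hence $G(S,k)\le V(S,k)\le E$.

**Part 2.** Every interval contains a cell of at least a quarter of its length. Together with Lemma 1 for $\epsilon=1/2$, this turns any schedule of energy $E$ into one that uses admissible cells and has energy at most $8^\beta E$. Now apply $(\ast)$. Since a schedule exists for every $k\ge1$, this also shows that $\mathrm{LP}(S,k)$ is feasible.

**Part 1.** Convexity holds by definition. A feasible solution of $\mathrm{LP}(S,k)$ is feasible for $\mathrm{LP}(S,k+1)$: constraints (2), (3), and (6) are preserved by monotonicity of the earlier functions, and (4) by their convexity. So $V(S,\cdot)$ is non-increasing. Its convex envelope therefore attains its minimum at $m$, and is non-increasing as well.

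**Part 3.** The claim is immediate if $S=\emptyset$, if $\kappa<1$, or if some $T_i$ equals $S$. Otherwise, (2) gives $\sum_iG(T_i,k)\le2V(S,k)$ for all $k\in\{1,\dots,m\}$. The function $\frac12\sum_iG(T_i,\cdot)$ is convex, so it is at most $G(S,\cdot)$.

**Running time.** The cells that contain a given window form a chain, and we consider only cells that are no longer than the longest window. Hence only polynomially many cells in (3)–(5) have $\mathcal J[w]\ne\emptyset$. If $\mathcal J[w]=\emptyset$, the constraints say that $X(w)+Y(w)\le k$, that $Y(w)\le6$, and that $X(w)=0$ when $k<6$. They follow from the constraints for the smallest admissible cell of a job of $S$ that contains $w$.

Each constraint (3) consists of $O(m)$ linear inequalities. An infinite coefficient in (4) or (6) fixes variables to zero. Each optimal value lies between the smallest cost coefficient and $n$ times the largest. So the powers of two $V(S,k)$, and their envelopes, have polynomial encoding length throughout the induction. ∎

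## E Proof of Lemma 5

**Case 1: $G(S,k)=V(S,k)$.** Take an optimal solution of $\mathrm{LP}(S,k)$. Then $b(S)\le2G(S,k)$, and (6) gives the rest of (7).

If $X(w)\ge6$, then $3+X(w)/2\le X(w)$, so (8) follows from (3). If $0<X(w)<6$, then by (3) and (4) the left side of (8) is at most
$$\min\{1,X(w)\}\,G(w,k-6)\le G(w,k)+X(w)\big(G(w,k-6)-G(w,k)\big)\le7\,b(w).$$

**Case 2: $G(S,k)<V(S,k)$.** There are integers $k_1<k<k_2$ in $[1,m]$ at which $G(S,\cdot)$ equals $V(S,\cdot)$, and between which it is linear. In particular,
$$G(S,k-1)=2G(S,k)-G(S,k+1)\le2G(S,k).$$

Write $k=\lambda k_1+(1-\lambda)k_2$, and combine optimal solutions of $\mathrm{LP}(S,k_1)$ and $\mathrm{LP}(S,k_2)$ with these coefficients. The result satisfies (1) and has $b(S)\le2G(S,k)$. By convexity, it also satisfies (3) for $k$.

We now redistribute each sum $x_{jw}+y_{jw}$ between its two variables. Start with $y=0$, go through the pairs $(j,w)$ by non-increasing cell length, and make $y_{jw}$ as large as (5) permits. This changes neither $b$ nor $X+Y$, and afterwards $Y=\min\{6,X+Y\}$. If $X(w)>0$, then $Y(w)=6$, so (3) implies (8).

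Let $w^+$ be the cell of twice the length that contains $w$. Then $\sum_jy_{jw}=Y(w)-Y(w^+)$. For each $\theta\in[0,6)$, the cells with $Y(w^+)\le\theta<Y(w)$ are pairwise disjoint. By Lemma 4(3),
$$\sum_{j,w}y_{jw}\,G(w,k-1)=\int_0^6\sum_{w:\,Y(w^+)\le\theta<Y(w)}G(w,k-1)\,d\theta\le12\,G(S,k-1)\le24\,G(S,k).\qquad∎$$

## F Proof of Lemma 6

Define
$$\Psi=b(u)+14\,G(u,k),\qquad\Phi=c(R)+h^\alpha\Psi .$$
We show by induction on $k$ that the output is feasible and has expected cost at most $2C\Phi$, for a constant $C$ fixed below. If $k=0$, the hypotheses force $\mathcal J[u]=\emptyset$ and $R=\emptyset$. So let $k\ge1$.

**The family $Q$ is $\eta$-sparse.** Halving the weights makes $R$ a $2\eta$-sparse family, and the refinement makes it $\eta$-sparse again.

The choices of the jobs in Step 2 are independent of each other and of $R$. A request $q$ from Step 2 is active with probability $4z_q/h$. The requests of one job that contain a time $t$ are mutually exclusive, and their probabilities sum to at most $1/h\le1/2$. So the conditional probability in Definition 3 is at most $8z_q/h=\eta z_q$.

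We also record two bounds. By (5), the top requests containing any time have total weight at most $3/2$. By Lemma 2(3) and (7),
$$c(Q)\le2^\beta c(R)+h^\alpha G(u,k)\le2^\beta\Phi .\tag{11}$$

**The family $Q_0$ is safe.** Let $b'$ be $b$ plus seven times the cost vector of the solution used in Step 2. (If there is none, take $X=0$ and $b'=b$.) By (7), $b'(u)\le\Psi$. For every cell $w$,
$$Z_{Q_0}(w)\le Z_R(w)/2+X(w)/4\le\max\{Z_R(w),\,X(w)/2\}.$$
The safety of $R$ and (8) therefore imply that $Q_0$ is $(k,b')$-safe.

**The recursive calls satisfy the hypotheses.** Fix a request $s$. Condition on the states of all $p\prec s$, and also on the state of $s$ if it is a top request. This determines whether $s$ is a stop, and it determines $k_s$. The sets $A_s$ and $R_s$ do not depend on any states.

By Lemma 2(1), the requests $q\succeq s$ whose states we have not fixed remain $\eta$-sparse. Hence $R_s$ is $\eta$-sparse. Lemma 3 applies to $A_s$, whose weight at any time is less than $4+3/2$ by (S2).

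Let $s$ be a stop. If $N(s)\ge1$, its last active ordinary predecessor $p$ is not critical, so $N(s)=N(p)+1\le2+D(s)$. Thus in all cases
$$k_s\ge k-3-D(s).$$
If $Z_{R_s}(w)>0$, then (S3) gives $Z_{Q_0}(w)\ge1$ and
$$k_s-3-Z_{R_s}(w)\ge k-3-Z_{Q_0}(w).$$
So $R_s$ is $(k_s,b')$-safe.

It remains to check that $G(w_s,k_s)$ is finite, which also implies $k_s\ge0$. If $N(s)\ge1$, then $0<D(s)\le Z_{Q_0}(w_s)$, and safety gives
$$G(w_s,k_s)\le b'(w_s)/\min\{1,D(s)\}.\tag{12}$$
If $N(s)=0$, then $s$ is an active top request and $k_s=k-1$. Finiteness then follows from (7) and Lemma 4(3).

**Feasibility.** By (S1) and induction, each job of $\mathcal J[u]$ and each active request of $R$ receives an interval. A time in the cell of a stop $s$ lies in at most $N(s)+1+k_s=k$ intervals.

At any other time all requests are free, so the active ones are ordinary. If $p$ is the last of them, the load is $N(p)+1\le2+Z_{Q_0}(w_p)$. This is at most $k$, because safety forces $k-3-Z_{Q_0}(w_p)\ge0$.

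**Stops are rare.** For a time $t$, define
$$\xi_t=\begin{cases}0&\text{if no stop contains } t,\\ 1&\text{if a stop } s \text{ with } N(s)=0 \text{ contains } t,\\ 1/\min\{1,D(s)\}&\text{if a stop } s \text{ with } N(s)\ge1 \text{ contains } t.\end{cases}$$
We claim that
$$\mathbb E[\xi_t]\le5\eta.\tag{13}$$
In particular, $t$ lies in the cell of a stop with probability at most $5\eta$.

First consider stops that are active top requests. For a top request $s$ containing $t$, Lemma 2(2) gives $\Pr[N(s)\ge1]\le\min\{1,D(s)\}$. Given the states of its predecessors, $s$ is active with probability at most $\eta z_s$. So the cases $N(s)=0$ and $N(s)\ge1$ each contribute at most $\eta z_s$ to $\mathbb E[\xi_t]$. The sum over all top requests containing $t$ is at most $3\eta$.

Any other stop $s$ has $N(s)>1+D(s)$. Its last active ordinary predecessor $p$ satisfies $N(p)>D(s)\ge D(p)$. It follows that $D(p)>0$ and $\xi_t\le1/\min\{1,D(p)\}$. Put $i=\lfloor D(p)\rfloor+1$. By Lemma 2(2),
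$$\Pr[p\text{ active and }N(p)\ge i]\le\eta z_p\frac{(\eta D(p))^i}{i!}\le\eta z_p\,2^{-i}\min\{1,D(p)\}.$$
The last step is immediate for $i=1$, and uses $i!\ge(i/e)^i$ and $e\eta\le1/2$ for $i\ge2$. The ordinary requests containing $t$ with a given value of $i$ have total weight at most 2. Hence these stops contribute at most $\sum_{i\ge1}2\eta\,2^{-i}=2\eta$. This proves (13).

**The potential halves.** Apply (13) to one time in the cell of each request, and to one time in the window of each job. With sums ranging over the stops, we get
$$\mathbb E\sum_sc(R_s)\le5\eta\,c(Q),\qquad\mathbb E\sum_sb'(w_s)\le5\eta\Psi .$$

In the same way, (12) and (13) show that the stops with $N(s)\ge1$ contribute at most $5\eta\Psi$ to $\mathbb E\sum_sG(w_s,k_s)$.

A stop with $N(s)=0$ is one of the $h$ requests obtained from some $y_{jw}$, each of which is active with probability $y_{jw}/h$. By Lemma 4(3) and (7), these stops contribute at most
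$$\frac2h\sum_{j,w}y_{jw}\,G(w,k-1)\le6\eta\,G(u,k)\le\eta\Psi .$$

Let $\Phi_s=c(R_s)+h^\alpha\big(b'(w_s)+14\,G(w_s,k_s)\big)$ be the potential of the call for $s$. By (11) and the choice of $\eta$,
$$\mathbb E\sum_s\Phi_s\le\big(5\cdot2^\beta+5+14\cdot6\big)\eta\,\Phi\le\Phi/2 .$$

**Cost.** The free requests cost at most $c(Q)$ in expectation. For the near families, apply Lemma 3 under the conditioning described above. Each request belongs to the near family of at most one stop, so their total expected cost is
$$O\Big(\sum_{q\in Q}\Pr[q\text{ active}]\,c(q)\Big)=O(c(Q)).$$
By (11), these two parts cost at most $C\Phi$ for a constant $C$ depending only on $\alpha$. By induction, applied under the same conditioning, the recursive calls cost at most $2C\,\mathbb E\sum_s\Phi_s\le C\Phi$. The total is at most $2C\Phi$.

**Running time.** Step 2 creates at most $M=O(n^2)$ requests per job. Put $\mu=|R|+M\,|\mathcal J[u]|$, so that $|Q|\le2\mu$. By (13), the expected sum of the corresponding quantities over the direct recursive calls is at most $5\eta(2\mu+\mu)\le\mu/2$. By induction, all calls together handle at most $4\mu$ requests in expectation.

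The recursion has depth at most $m$, so all numbers have polynomial length. Each recursive call belongs to a request of its parent. After sorting, a call computes $D$, $N$, and the stops by one traversal of its nested cells. The time per request is thus polynomial. ∎

## G Proof of Lemma 7

Let $k$ be an integer, and apply Lemma 1 to an optimal schedule on $k$ processors. For a resulting interval of length $\lambda$, choose a power of two $g$ with $\epsilon\lambda/4<g\le\epsilon\lambda/2$.

The interval contains at most $4/\epsilon$ cells of length $g$, and their union has length at least $\lambda-2g\ge(1-\epsilon)\lambda$. Split each of these cells in two. The result is a slot, because $g/2>\epsilon\lambda/8\ge\epsilon^2|W_j|/(24n^2)$. We obtain a schedule of slots with energy at most $(1-\epsilon)^{-2\beta}\,\mathrm{OPT}_k$.

In this schedule, at least $Z(w)$ jobs outside $\mathcal J[w]$ run throughout $w$. So the jobs of $\mathcal J[w]$ use at most $k-Z(w)$ processors, and Lemma 4(2) gives (9).

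Constraint (9) is jointly convex in $(x,k)$, so $\Lambda$ is convex. As in Appendix D, it suffices to impose (9) for the pieces and for the polynomially many cells with $\mathcal J[w]\ne\emptyset$. This gives a linear program of polynomial size. ∎

## H Proof of Lemma 8

Let $Q$ be the family created in Step 1, so that $Z_Q=Z$. Each request $q$ is active with probability $(1-\epsilon)z_q$. The requests of one job that contain a time $t$ belong to different slots. They are therefore mutually exclusive, and their probabilities sum to at most $1-\epsilon$. Since jobs choose independently, $Q$ is $(1/\epsilon)$-sparse.

**The calls satisfy the hypotheses.** Fix a request $s$ and condition on the states of all $p\prec s$. This determines whether $s$ is a stop. By Lemma 2, the refined families $A_s$ and $R_s$ are $\eta$-sparse. Refinement does not change the total weight of the requests containing a time, so by (S2) Lemma 3 applies to $A_s$.

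Since $D(s)\le Z(w_s)$, constraint (9) gives
$$G(w_s,k_s)\le8^\beta\,b(w_s).\tag{14}$$
Before the refinement, (S3) gives $k_s-3-Z_{R_s}(w)\ge k-Z(w)$ whenever $Z_{R_s}(w)>0$. By (9), $R_s$ is $(k_s,8^\beta b)$-safe, and it remains so after the refinement. Thus Lemma 6 applies.

**Feasibility.** Suppose that a job has an active request $q\succeq s$ for a stop $s$. If the job lies in $\mathcal J[w_s]$, Repair schedules it. Otherwise $q$ is served as a near or far request. So Step 5 finds an interval for every job.

The last active predecessor of a stop $s$, if there is one, is not critical. Hence $N(s)\le\lfloor D(s)\rfloor+L+1$, and the load in $w_s$ is at most $N(s)+1+k_s\le k+L+2$. At a time outside the cells of the stops, the last active request $p$ is not critical. The load there is at most $N(p)+1\le D(p)+L+1\le k+L+1$.

**A given time lies in the cell of a stop with probability at most $\delta$.** Fix $t$. For $i\in\{1,\dots,k\}$, take the longest prefix of the chain of requests containing $t$ that has weight less than $i$. Let $N_i$ count its active requests. This is a sum of independent Bernoulli variables, one per job, with mean at most $(1-\epsilon)i$.

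Suppose that a critical request $q$ contains $t$. Then $D(q)<k$, and $i=\lfloor D(q)\rfloor+1$ satisfies $N_i\ge i+L$. Apply Markov's inequality to $(1+\epsilon)^{N_i}$ and use $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$:
$$\Pr[N_i\ge i+L]\le e^{\epsilon(1-\epsilon)i}(1+\epsilon)^{-i-L}\le e^{-\epsilon^2i/2}(1+\epsilon)^{-L}.$$
The sum over $i\ge1$ is at most $2\epsilon^{-2}(1+\epsilon)^{-L}$.

The standard Chernoff bound also gives $\Pr[N_i\ge i+L]\le e^{-L^2/(2i+L)}$, and the sum of these terms over $i\le m$ is at most $m\,e^{-L^2/(2m+L)}$. The two estimates together give the bound $\delta$ from (10).

**Cost.** A job that runs in its free cells uses its chosen slot, or half of it, and it is halved with probability $2\epsilon$. These jobs cost at most $(1+2^\alpha\epsilon)\Lambda(k)$ in expectation.

Conditioned on $s$ being a stop, Lemmas 2(3), 3, and 6, together with (14), bound the expected cost of Step 4 for $s$ by
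$$O\Big(\epsilon^{-\alpha}\sum_{q\succeq s}z_q\,c(q)+b(w_s)\Big).$$
Each request satisfies $q\succeq s$ for some stop $s$ with probability at most $\delta$. Likewise, each job lies in $\mathcal J[w_s]$ for some stop $s$ with probability at most $\delta$. In both cases the stop is unique.

If a slot $I$ of job $j$ has $p$ pieces, their costs sum to $p^\alpha c_j(I)$. Hence $c(Q)\le(8/\epsilon)^\alpha\Lambda(k)$. The total expected cost of Step 4 is therefore
$$O\big(\delta\,\epsilon^{-2\alpha}\Lambda(k)\big)=O\big(\epsilon\,\Lambda(k)\big).$$

Finally, the refined families have size polynomial in $n$ and $1/\epsilon$, so Lemma 6 gives the running time. ∎
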